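\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Blind}{\mathcal{R}_{\mathrm{blind}}}

\title{The Price of Not Knowing Which Covariates Are Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding instrumental variables lowers the variance with which an average treatment effect (ATE) can be estimated, provided that one knows which covariates they are. We determine how much of this gain survives when one does not. There are $m$ independent covariates, the design is known, and bounded potential outcomes depend in an arbitrary way on an unknown set of at most $k$ covariates. For a class of propensity scores that includes additive index models, we bound the minimax variance from above and below. The bounds agree, constant included, up to a logarithmic change in $k$. They yield an explicit criterion. If $\gamma_j$ is the strength of covariate $j$ in the propensity score, the interaction of a set $B$ must be balanced when $k\prod_{j\in B}\min(1,k\gamma_j^2)$ is large, and need not be when it is much smaller than $1/\log m$. For a logistic score with $m$ equal coefficients, the minimax variance is a staircase with thresholds at $k=m^{1/2},m^{2/3},m^{3/4},\dots$. Below the first threshold the oracle variance is attained uniformly, and above it no estimator attains it. Estimators that choose their weights without looking at the outcomes obey the same criterion with the leading factor $k$ replaced by the sample size, and can be worse by an arbitrarily large factor. For discrete covariates and large samples, the upper bound holds without knowledge of the propensity score or the covariate distribution.
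\end{abstract}

\section{Introduction}
\noindent A covariate that affects the treatment and is unrelated to the potential outcomes is an instrument, and adjusting for it costs precision. Hahn (2004) \cite{Hahn2004} proved this for the semi-parametric efficiency bound, and Brookhart et al.\ (2006) \cite{Brookhart} observed it in simulations. Zhou and Jia (2021) \cite{ZhouJia} extended it to estimators that use a known propensity score. When a causal graph is given, the choice of covariates is now well understood, see Rotnitzky and Smucler (2020) \cite{RS} and Kim et al.\ (2026) \cite{Kim}. These results all assume that the analyst is told which covariates are instruments. Zhou and Jia close their paper by asking for selection methods that exclude instruments, and for a general criterion that separates the harmful ones from other covariates.

Selection methods of this kind exist, for example those of de Luna et al.\ (2011) \cite{DeLuna} and Shortreed and Ertefaie (2017) \cite{Shortreed}, but their guarantees concern a fixed distribution. A confounder with a small effect on the outcome looks like an instrument, and Leeb and P\"otscher (2008) \cite{LP} showed how badly pointwise guarantees can mislead in such situations. The double selection method of Belloni et al.\ (2014) \cite{BCH} is uniformly valid, but it keeps the predictors of treatment, instruments included. Moosavi et al.\ (2023) \cite{Moosavi} review this conflict between uniformity and efficiency. It leaves a basic question: \emph{what is the smallest variance that can be guaranteed when most covariates are instruments, but nobody knows which?}

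We answer this question without imposing any model on the outcome regression. Suppose that at most $k$ of the $m$ covariates are not instruments. The answer depends on how the strength $\gamma_j$ of each covariate in the propensity score compares with $k$. Ignoring logarithms, covariates with $\gamma_j$ below $1/k$ cost nothing, even if together they account for all the variation of the propensity score. Covariates with $\gamma_j$ above $1/\sqrt{k}$ cost as much as full non-parametric adjustment for them. Between these levels one pays for some interactions and not for others.

The closest earlier results concern linear models. Van de Geer (2019) \cite{vdG} showed that the debiased Lasso can have less than its usual variance when the regression of the variable of interest on the others is not sparse. Athey et al.\ (2018) \cite{AIW} combined approximate balance with a sparse linear outcome model. Our first threshold, $k=m^{1/2}$, corresponds to the elbow for estimating the sum of a sparse Gaussian mean, see Cai and Low (2004) \cite{CaiLow} and Collier et al.\ (2017) \cite{CCT}. Our second, $k=m^{2/3}$, corresponds to the point at which scanning stops being useful for detecting a planted submatrix or community \cite{BI,ACV}. To our knowledge, neither the minimax constant for unrestricted outcome regressions nor the criterion that determines it was known.

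Section 2 sets up the problem and Section 3 states the main theorems. Section 4 constructs the estimator. Section 5 works out the logistic model, and Section 6 discusses the limits of the results. The longer proofs are in the Appendix.

\section{Preliminaries}

\subsection{Causal Inference}
\noindent We observe $n$ independent copies $(X^{(i)},D^{(i)},Y^{(i)})$ of $(X,D,Y)$. Here $X=(X_1,\dots,X_m)$ are the covariates, $D\in\{0,1\}$ is the treatment, and $Y=DY^T+(1-D)Y^C$ for potential outcomes $Y^T,Y^C$. Each $X_j$ takes values in an arbitrary space, so it may itself be a vector. The target is $\beta=\E Y^T-\E Y^C$. The propensity score is $p=p(X)=\Prob(D=1\mid X)$. By the \emph{design} we mean the law of $X$ together with $p$.

\subsection{Assumptions}
\noindent Write $X_A=(X_j)_{j\in A}$. Unless stated otherwise, limits are taken as $n\to\infty$, and $m$, $k$ and the design may depend on $n$.

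\begin{assumption}\label{as:model}
$Y^T,Y^C\in[-1,1]$ and $(Y^T,Y^C)\perp D\mid X$. There is an unknown set $A$ with $|A|\le k$ such that $(Y^T,Y^C)\perp X_{A^c}\mid X_A$.
\end{assumption}
\begin{assumption}\label{as:design}
The design is known, and $X_1,\dots,X_m$ are independent.
\end{assumption}
\begin{assumption}\label{as:growth}
$k\to\infty$, $k\le m$, and $n\ge(k\log m)^{1+c_0}$ for a constant $c_0>0$.
\end{assumption}
\begin{assumption}\label{as:overlap}
$\eta\le p(X)\le1-\eta$ for a constant $\eta>0$.
\end{assumption}

Thus $X_A$ holds the confounders and outcome predictors, and the other covariates are instruments in the sense of \cite[Section 3.3]{ZhouJia}. The number $m$ may be much larger than $n$. Let $\mathcal P_k$ be the set of all laws with the given design that satisfy Assumption \ref{as:model}. We study the minimax variance
\[
\Risk=\inf_{\hat\beta}\ \sup_{P\in\mathcal P_k} n\,\E_P(\hat\beta-\beta)^2 .
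\]
An estimator is \emph{outcome-blind} if it has the form $\omega_0+\sum_i\omega_iY^{(i)}$, where the $\omega_i$ are functions of all the observed covariates and treatments. Examples are inverse probability weighting (IPW) with true or estimated scores, matching, balancing weights, least squares adjustment, and the linearly modified estimator of \cite{ZhouJia}. We write $\Blind$ for the same infimum taken over outcome-blind estimators.

\subsection{Notation}
\begin{itemize}
\item For $z\in\{T,C\}$, $\beta_z(X)=\E[Y^z\mid X]$, and $\beta(X)=\beta_T(X)-\beta_C(X)$.
\item $p_T=p$, $p_C=1-p$, $\bar p=\E p$ and $p(X_A)=\E[p\mid X_A]$.
\item $\|h\|_a=(\E|h(X)|^a)^{1/a}$. Orthogonality refers to $L^2(X)$.
\item For a vector $x$ and a set $B$, $x^B=\prod_{j\in B}x_j$, with $x^\emptyset=1$.
\item If $\E_j$ integrates out $X_j$, then $h_B=\prod_{j\in B}(1-\E_j)\prod_{j\notin B}\E_j\,h$ is the \emph{interaction} (Hoeffding component) of $h$ on $B$. The $h_B$ are orthogonal, $\|h_B\|_a\le2^{|B|}\|h\|_a$, and $\E[h\mid X_S]=\sum_{B\subset S}h_B$.
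\item $C$ and $C_a$ are constants that do not depend on $n$ and may change from line to line.
\end{itemize}

\subsection{Covariates}
\noindent We describe the covariates by \emph{strengths} $\gamma_j\ge0$ with $\sum_j\gamma_j^2\le1$. The reader may think of the normalized absolute coefficients in a model $p=F(\sum_j\pm\gamma_jX_j)$.

A function $h(X)$, which may depend on $n$, is a \emph{$\gamma$-polynomial} if there are constants $R$ and $C_a$ such that
\[
h_B=0\ \text{ for }|B|>R,\qquad \|h_B\|_a\le C_a\gamma^B\ \text{ for all }B\text{ and all }1\le a<\infty .
\]
Bounds of this product form are familiar in quasi-Monte Carlo integration \cite{KSS}.

\begin{assumption}\label{as:strength}
For every $\epsilon>0$ there is a $\gamma$-polynomial $p'$ with $\limsup_n\|p-p'\|_4\le\epsilon$.
\end{assumption}

\begin{lemma}\label{lem:algebra}
Sums and products of $\gamma$-polynomials are $\gamma$-polynomials, and every $L^a$ norm of a $\gamma$-polynomial, $a<\infty$, is bounded. The resulting constants depend only on the constants $R,(C_a)$ of the given functions.
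\end{lemma}
(Proof in Appendix)

\begin{lemma}\label{lem:index}
Let $p=F(\sum_j\phi_j(X_j))$, where $F:\mathbb R^d\to[0,1]$ is a fixed continuous function. Suppose that the $\phi_j(X_j)$ are centered and $\E\exp(u^\top\phi_j(X_j))\le\exp(C\gamma_j^2|u|^2)$ for all $u\in\mathbb R^d$. Then Assumption \ref{as:strength} holds.
\end{lemma}
(Proof in Appendix)

The following spaces express our criterion. For $M\ge1$ put
\[
q_j=\min\{1,\ k\gamma_j^2/2\},\qquad
H(M)=\{h\in L^2(X):\ h_B=0\text{ whenever }q^B<1/M\}.
\]
The space $H(M)$ contains the constants and increases with both $M$ and $k$.

\section{Main Results}

\subsection{Previous Results}
\noindent Suppose that $A$ is known. Then IPW with the score $p(X_A)$ is unbiased, and $n$ times its variance is at most
\[
V_A=\E\Big[\frac1{p(X_A)}+\frac1{1-p(X_A)}\Big].
\]
This is the efficiency bound of Hahn (1998) \cite{Hahn1998} when the potential outcomes are fair signs. By Jensen's inequality $V_A$ increases with $A$, which is the variance inflation described in \cite{Hahn2004,ZhouJia}. Adjusting for everything gives $\Risk\le\Blind\le V_{\{1,\dots,m\}}$.

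We need the analogue of $V_A$ for a space of functions. For pairs $g=(g_T,g_C)$ and $h=(h_T,h_C)$ put
\[
\Psi(g)=\sum_z\E\frac{(1+g_z)^2}{p_z},\qquad
\Lambda(h)=\sum_z\E[2h_z-p_zh_z^2].
\]
The weights $(1+g_z)/p_z$ balance all functions in a space $H$ exactly when $g_z\perp H$, and $\Psi(g)$ is their second moment. The next lemma is the usual duality for balancing weights.

\begin{lemma}\label{lem:dual}
Let $H\subset L^2(X)$ be a closed subspace containing the constants, and let Assumption \ref{as:overlap} hold. Then
\[
V(H):=\min_{g_T,g_C\perp H}\Psi(g)=\max_{h_T,h_C\in H}\Lambda(h).
\]
The maximum is attained at the projections $w_z$ of $1/p_z$ onto $H$ for the inner products $\E[p_zff']$. The minimum is attained at $g_z^*=p_zw_z-1$. In particular $V(L^2(X_A))=V_A$.
\end{lemma}
\begin{proof}
For $g_z\perp H$ and $h_z\in H$,
\begin{equation}\label{eq:gap}
\Psi(g)-\Lambda(h)=\sum_z\E\frac{(1+g_z-p_zh_z)^2}{p_z}\ge0 .
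\end{equation}
The normal equations for $w_z$ say that $g_z^*\perp H$, and \eqref{eq:gap} vanishes at $(g^*,w)$. For $H=L^2(X_A)$ they are solved by $w_z=1/\E[p_z\mid X_A]$.
\end{proof}

\subsection{Attainable Variance Reduction}
\noindent The first theorem says that interactions with $q^B$ much smaller than $1/(k\log m)$ need not be balanced.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:model}--\ref{as:strength}, if $M/(k\log m)\to\infty$, then
\[
\Risk\le V(H(M))+o(1).
\]
The estimator of Section 4 achieves this bound whenever its tolerance $\delta$ satisfies $M\delta\to\infty$ and $\delta k\log m\to0$.
\end{theorem}
(Proof in Appendix)

\subsection{Unavoidable Variance Inflation}
\noindent The second theorem says that every estimator pays for the interactions with $q^B$ much larger than $1/k$.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:model}--\ref{as:strength}, if $M/k\to0$, then
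\[
\Risk\ge V(H(M))-o(1).
\]
\end{theorem}
(Proof in Appendix)

A function in $H(M)$ can involve far more than $k$ covariates, so it need not be an admissible outcome regression. The proof imitates it by a function of a random set $A$ that contains $j$ with probability $q_j$, and shows that the data cannot detect the substitution.

\begin{remark}
The two theorems identify $\Risk$ for most values of $k$. Let $V^*(k)$ be the value of $V(H(M))$ at $M=k$, for real $k\ge1$, and put $V^*(k)=V^*(1)$ for $k<1$. This function is nondecreasing and bounded by $2/\eta$. The theorems give
\[
V^*(k/\log^2m)-o(1)\le\Risk\le V^*(k\log^2m)+o(1).
\]
With $k=m^\alpha$, the difference between these two values of $V^*$ has integral $O(\log\log m/\log m)$ over $\alpha\in(0,1)$.
\end{remark}

For individual covariates, the dividing line is a strength of about $1/k$.

\begin{theorem}\label{thm:criterion}
Let Assumptions \ref{as:model}--\ref{as:strength} hold and let $N\subset\{1,\dots,m\}$.
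\begin{enumerate}
\item[(a)] If $k\sqrt{\log m}\,\max_{j\in N}\gamma_j\to0$, then $\Risk\le V_{N^c}+o(1)$.
\item[(b)] If $k\min_{j\in N}\gamma_j\to\infty$, then $\Risk\ge V_\emptyset+8\sum_{j\in N}\var\,p(X_j)-o(1)$.
\item[(c)] If $\sqrt k\max_{j\le m}\gamma_j\to0$, then $\max_{|A|\le k}V_A=V_\emptyset+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We can choose $M$ with $M/(k\log m)\to\infty$ and $q_j<1/M$ for all $j\in N$. Then $H(M)\subset L^2(X_{N^c})$, and Theorem \ref{thm:upper} applies.

(b) Take $M=\max_{j\in N}1/q_j=o(k)$. The function $u=\sum_{j\in N}(p(X_j)-\bar p)$ lies in $H(M)$, and $\E[pu]=\E u^2=\sum_{j\in N}\var\,p(X_j)$. For $h_T=(1-u)/\bar p$ and $h_C=(1+u)/(1-\bar p)$, the bound $\E[p_zu^2]\le\E u^2$ gives
\[
\Lambda(h)\ge V_\emptyset+\{\bar p^{-2}+(1-\bar p)^{-2}\}\E u^2\ge V_\emptyset+8\E u^2 .
\]
Now apply Theorem \ref{thm:lower}.

(c) For a $\gamma$-polynomial $p'$ we have $\var\,\E[p'\mid X_A]\le C\{\prod_{j\in A}(1+\gamma_j^2)-1\}\to0$, uniformly in $|A|\le k$. By Assumption \ref{as:strength}, $\var\,p(X_A)\to0$ uniformly as well. Assumption \ref{as:overlap} finishes the proof.
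\end{proof}

Part (a) does not assume that the covariates in $N$ are instruments. Up to $k$ of them may be confounders, and simply omitting them can cause a bias of much larger order than $n^{-1/2}$. Parts (b) and (c) show that strengths between $1/k$ and $1/\sqrt k$ cost nothing when $A$ is known, but do carry a cost when it is not.

If the outcomes may not be used to choose the weights, the critical value of $M$ moves from $k$ to $n$.

\begin{theorem}\label{thm:blind}
Under Assumptions \ref{as:model}--\ref{as:strength}, for every fixed $c\in(0,1)$ and every $M$ with $M/n\to\infty$,
\[
V(H(n^{1-c}))-o(1)\le\Blind\le V(H(M))+o(1).
\]
\end{theorem}
(Proof in Appendix)

\section{The Selection-Modified Estimator and Its Properties}

\subsection{The Rationale Behind the Estimator}
\noindent As in \cite{ZhouJia}, we subtract a correction from a weighting estimator. By Theorem \ref{thm:blind}, the correction must in general be non-linear in the outcomes. We use weights that are too stable to be unbiased, and then estimate their bias with error $o(n^{-1/2})$.

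Write $g_{z|S}=\E[g_z\mid X_S]$, and measure the imbalance of the weights $(1+g_z)/p_z$ by
\[
\Delta(g)=\max_{|S|\le2k}\ \sum_z\E\frac{g_{z|S}^2}{p_z}.
\]
Given a tolerance $\delta>0$, let $g^\delta$ minimize $\Psi(g)$ subject to $\Delta(g)\le\delta$. This is the projection of a point onto a closed convex set that contains $g=0$. It is a population version of the stable balancing weights of Zubizarreta (2015) \cite{Zub}. With $g=g^\delta$, define
\[
\zeta=(1+g_T)\frac{DY}{p}-(1+g_C)\frac{(1-D)Y}{1-p},\qquad
\xi_S=g_{T|S}\frac{DY}{p}-g_{C|S}\frac{(1-D)Y}{1-p}.
\]
Then $\E\zeta=\beta+\theta$, where $\theta=\E[g_T\beta_T(X)-g_C\beta_C(X)]$ is the bias. Since $\beta_z(X)$ depends only on $X_A$,
\begin{equation}\label{eq:unbiased}
\E\xi_S=\theta\qquad\text{for every }S\supset A .
\end{equation}

Let $K$ be the least odd integer with $K\ge k\log_2(m+1)+3$. Form $K$ disjoint groups of $\lfloor n/K\rfloor$ observations, and let $\hat\theta_S$ be the median of the group means of $\xi_S$ (see \cite{LM} for this device). Let $\bar\zeta$ be the sample mean of $\zeta$. The \emph{selection-modified estimator} is
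\[
\hat\beta_{sm}=\bar\zeta-\hat\theta,\qquad
\hat\theta=\min_{|A'|\le k}\ \max_{|A''|\le k}\ \hat\theta_{A'\cup A''}.
\]
Min--max aggregation of pairwise estimates was used for linear functionals by Juditsky and Nemirovski (2020) \cite{JN}. It does not need to recover $A$.

\subsection{Statistical Properties}
\noindent The following bound holds in finite samples, and the covariates need not be independent.

\begin{prop}\label{prop:finite}
For any known design with $\Psi(0)<\infty$, any $n\ge K$ and any $P\in\mathcal P_k$,
\[
n\,\E(\hat\theta-\theta)^2\le64K\delta,\qquad
\{n\,\E(\hat\beta_{sm}-\beta)^2\}^{1/2}\le\Psi(g^\delta)^{1/2}+8\sqrt{K\delta}.
\]
\end{prop}
\begin{proof}
Taking $A'=A$ bounds $\hat\theta$ from above, and taking $A''=A$ bounds it from below. Hence
\begin{equation}\label{eq:minmax}
|\hat\theta-\theta|\le\max_{|A'|\le k}|\hat\theta_{A\cup A'}-\theta| .
\end{equation}
Let $\sigma^2=\delta/\lfloor n/K\rfloor\le2K\delta/n$, $S=A\cup A'$ and $t\ge1$. We have $\E\xi_S^2\le\delta$. By \eqref{eq:unbiased} and Chebyshev's inequality, each group mean differs from $\theta$ by more than $t\sigma$ with probability at most $t^{-2}$. The median therefore does so with probability at most $2^Kt^{-K}$.

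There are at most $(m+1)^k\le2^K$ sets $A'$, so $\Prob(|\hat\theta-\theta|>t\sigma)\le(4/t)^K$. Integration gives $\E(\hat\theta-\theta)^2\le\{16+32/(K-2)\}\sigma^2\le32\sigma^2$. The second claim follows from $\E\zeta^2\le\Psi(g^\delta)$ and the triangle inequality.
\end{proof}

\begin{remark}
If $K\delta\to0$, then $\hat\beta_{sm}-\beta=\bar\zeta-\E\zeta+o_P(n^{-1/2})$ uniformly over $\mathcal P_k$. The search over subsets has no first-order effect, however small the effects of the confounders are.
\end{remark}

For discrete covariates, the design can be estimated. Let $\check\beta_{sm}$ be computed like $\hat\beta_{sm}$, with the empirical law of $X$, the treated fraction $\hat p(x)$ in each cell, and ordinary sample means for $\hat\theta_S$. Clip the result to $[-2,2]$, and set it to $0$ if some $\hat p(x)$ equals $0$ or $1$. This estimator uses only the data, $k$ and $\delta$.

\begin{theorem}\label{thm:unknown}
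Fix $m$, $k$, $\delta$ and a design in which $X$ has finite support and $0<p<1$. For every $g$ with $\Delta(g)<\delta$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_k}\{n\,\E(\check\beta_{sm}-\beta)^2\}^{1/2}
\le\{\Psi(g)+4\sqrt\delta\}^{1/2}+C\sqrt{K\delta},
\]
where $C$ is absolute. Consequently, along any sequence of finitely supported designs satisfying the conditions of Theorem \ref{thm:upper}, $\check\beta_{sm}$ achieves the bound of that theorem provided that $n$ grows fast enough.
\end{theorem}
(Proof in Appendix)

The lower bounds remain valid when the design is unknown. So in this regime the criterion also applies to observational studies with no model for the propensity score.

\section{The Logistic Model}

\subsection{Basic Settings}
\noindent The simulations in \cite{ZhouJia} use a logistic score and three independent covariates. We solve a version with many covariates. Let $X_1,\dots,X_m$ be independent draws from a fixed sub-Gaussian law with mean $0$ and variance $1$. For fixed $a_0$ and $a_1\ne0$ let
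\[
p=F(W),\qquad W=\frac1{\sqrt m}\sum_{j=1}^mX_j,\qquad F(x)=\frac{e^{a_0+a_1x}}{1+e^{a_0+a_1x}}.
\]
Assumption \ref{as:overlap} fails here, and is not needed. Let $G$ be standard normal, $F_T=F$ and $F_C=1-F$. Define
\[
v_r=\sum_z\ \max_{\deg f\le r}\E[2f(G)-F_z(G)f(G)^2],\qquad
v_\infty=\sum_z\E\frac1{F_z(G)}=2+2e^{a_1^2/2}\cosh a_0 ,
\]
where $f$ runs over polynomials. Thus $v_r$ is the cost of balancing the first $r$ moments of the index. The value $v_0$ is that of a completely randomized experiment, and $v_\infty$ is that of adjusting for every covariate.

\subsection{Exact Results}

\begin{theorem}\label{thm:stairs}
Let $k=m^{\alpha+o(1)}$ with $0<\alpha<1$, and let $\log n/\log m\to\nu\in(\alpha,\infty]$ as $m\to\infty$.
\begin{enumerate}
\item[(a)] The oracle variance satisfies $\max_{|A|\le k}V_A\to v_0$.
\item[(b)] If $\frac r{r+1}<\alpha<\frac{r+1}{r+2}$ for an integer $r\ge0$, then $\Risk\to v_r$.
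\item[(c)] If $r<\frac\nu{1-\alpha}<r+1$ for an integer $r\ge0$, then $\Blind\to v_r$. If $\nu=\infty$, then $\Blind\to v_\infty$.
\item[(d)] $v_0<v_1\le v_2\le\cdots$, every $v_r$ is less than $v_\infty$, and $v_r\to v_\infty$. In particular, infinitely many of the steps are strict.
\end{enumerate}
\end{theorem}
(Proof in Appendix)

When $a_0=0$, symmetry gives $\E F(G)=\E[G^2F(G)]=1/2$. With $\rho=\E[GF(G)]$ we obtain $v_0=4$ and $v_1=4/(1-4\rho^2)$. Since $|\rho|<\E|G|/2$, we have $v_1<4/(1-2/\pi)<11.01$ for every $a_1$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Situation & Limiting variance\\
\hline
$A$ known & $4$\\
$A$ unknown, $\alpha<1/2$ & $4$\\
$A$ unknown, $1/2<\alpha<2/3$ & $4/(1-4\rho^2)$, always below $11.01$\\
$A$ unknown, outcome-blind, $\nu=\infty$ & $2+2e^{a_1^2/2}$, about $182$ for $a_1=3$\\
\hline
\end{tabular}

\medskip
Table 1. The logistic model with $a_0=0$.
\end{center}

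\section{Discussion}
\noindent When the roles of the covariates are unknown, the propensity score and the number $k$ determine which of them must be paid for. Uniform validity does not always require keeping the instruments. Nor can selection always remove them. In the intermediate range, the best variance is that of balancing a specific collection of interactions.

Several questions remain. Our bounds leave a window of width $\log m$ in $M$, so they do not give the constant at the thresholds themselves. The lower bound uses independent covariates, and its agreement with the upper bound uses Assumption \ref{as:strength}. For other designs we have only Proposition \ref{prop:finite} and Theorem \ref{thm:unknown}. The estimator requires an upper bound $k$, and with continuous covariates it requires the design. Finally, it searches over exponentially many subsets, and we do not know whether the minimax variance can always be attained in polynomial time.

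\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:algebra}]
Sums are immediate. For a product, $(hh')_S=\sum_{B,B'}(h_Bh'_{B'})_S$. A term vanishes unless $S\subset B\cup B'$. It also vanishes if some $j\notin S$ belongs to exactly one of $B$ and $B'$, because then $\E_j(h_Bh'_{B'})=0$.

In the remaining terms $B\setminus S=B'\setminus S=:B_0$, and there are at most $3^{|S|}$ choices for $(B\cap S,B'\cap S)$. Since $\gamma_j\le1$, H\"older's inequality gives
\[
\|(hh')_S\|_a\le6^{|S|}C_{2a}C'_{2a}\,\gamma^S\sum_{B_0}(\gamma^{B_0})^2\le e\,6^{|S|}C_{2a}C'_{2a}\,\gamma^S .
\]
Also $(hh')_S=0$ for $|S|>R+R'$. Finally, $\E h^{2l}=(h^{2l})_\emptyset$ is bounded for each $l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:index}]
The coordinates of $W=\sum_j\phi_j(X_j)$ are $\gamma$-polynomials, and $\E\exp(u^\top W)\le\exp(C|u|^2)$. Let $\epsilon<1$. Choose a cube that contains $W$ with probability at least $1-\epsilon^4$ for every $n$. Choose a trigonometric polynomial $F_1$ with $|F_1|\le2$ everywhere and $|F_1-F|\le\epsilon$ on the cube. Then $\|F(W)-F_1(W)\|_4\le4\epsilon$.

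Replace each term $\exp(iu^\top W)$ of $F_1(W)$ by its Taylor polynomial of degree $l-1$. The error is at most $|u^\top W|^l/l!$. Its $L^4$ norm is at most $(C\sqrt l)^l/l!$, which tends to zero uniformly in $n$. The real part of the resulting polynomial in $W$ is a $\gamma$-polynomial by Lemma \ref{lem:algebra}.
\end{proof}

The main theorems need two more lemmas. The first reduces them to statements about $\gamma$-polynomials.

\begin{lemma}\label{lem:approx}
Let Assumptions \ref{as:design}, \ref{as:overlap} and \ref{as:strength} hold. For every sequence $M\ge1$ and every $\epsilon>0$, there are $\gamma$-polynomials $h_z\in H(M)$ and $g_z\perp H(M)$ such that, for large $n$,
\[
\Psi(g)-\epsilon\le V(H(M))\le\Lambda(h)+\epsilon .
\]
\end{lemma}
\begin{proof}
Call a sequence $f$ approximable if, for each $\epsilon>0$, some $\gamma$-polynomial $f'$ has $\limsup_n\|f-f'\|_2\le\epsilon$. Approximable sequences form a linear space, which is closed under $L^2$ limits that are uniform in $n$. The orthogonal projection $\Pi$ onto $H(M)$ only deletes interactions, so it preserves $\gamma$-polynomials and approximable sequences. Multiplication by $p$ also preserves approximability, by Lemma \ref{lem:algebra} and
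\[
\|pf-p'f'\|_2\le\|f-f'\|_2+\|p-p'\|_4\|f'\|_4 ,
\]
where we choose $f'$ first and $p'$ second.

The normal equations read $\Pi(p_zw_z)=1$, that is, $w_z=1+\Pi\{(1-p_z)w_z\}$. The operator $f\mapsto\Pi\{(1-p_z)f\}$ has norm at most $1-\eta$. Its Neumann series converges uniformly in $n$, so $w_z$ and $g_z^*$ are approximable. Apply $\Pi$ to an approximant of $w_z$ to get $h_z$, and $1-\Pi$ to an approximant of $g_z^*$ to get $g_z$. By \eqref{eq:gap},
\[
V(H(M))-\Lambda(h)\le\sum_z\|h_z-w_z\|_2^2,\qquad
\Psi(g)-V(H(M))\le\eta^{-1}\sum_z\|g_z-g_z^*\|_2^2 .\qedhere
\]
\end{proof}

The second lemma explains why one family of spaces governs both bounds. Put $\lambda_j=\max\{\gamma_j^2,2/k\}$, so that
\begin{equation}\label{eq:lambda}
(\gamma^B)^2=q^B\lambda^B,\qquad \sum_{j\in S}\lambda_j\le5\quad\text{if }|S|\le2k .
\end{equation}
For $h\in H(M)$ define
\[
h^{[A]}=\sum_{B\subset A,\ q^B\ge1/M}\frac{h_B}{q^B}.
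\]
This is a function of $X_A$ with the same mean as $h$.

\begin{lemma}\label{lem:local}
Under Assumption \ref{as:design}, let $g\perp H(M)$ and $h\in H(M)$ be $\gamma$-polynomials. For every $a<\infty$,
\[
\max_{|S|\le2k}\|\E[g\mid X_S]\|_a\le C_aM^{-1/2},\qquad
\max_{|A|\le k}\|h^{[A]}\|_a\le C_aM^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lambda}, the nonzero interactions satisfy
\[
\|g_B\|_a\le C_a(\lambda^B/M)^{1/2},\qquad \|h_B\|_a/q^B\le C_a(M\lambda^B)^{1/2}.
\]
Hence $M^{1/2}\E[g\mid X_S]$ and $M^{-1/2}h^{[S]}$ are $\gamma'$-polynomials for $\gamma'_j=(\lambda_j/5)^{1/2}\ind\{j\in S\}$, with constants that do not depend on $S$. Since $\sum_j\gamma_j'^2\le1$, Lemma \ref{lem:algebra} applies.
\end{proof}

In the next two propositions we assume only Assumptions \ref{as:model}--\ref{as:growth} and
\begin{equation}\label{eq:weak}
\|1/p_T\|_2+\|1/p_C\|_2\le C .
\end{equation}
In particular $\Risk$ and $\Blind$ are bounded.

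\begin{prop}\label{prop:upper}
Let $g_T,g_C\perp H(M)$ be $\gamma$-polynomials. If $M\delta\to\infty$ and $\delta k\log m\to0$, then $\sup_{\mathcal P_k}n\E(\hat\beta_{sm}-\beta)^2\le\Psi(g)+o(1)$. If $M/n\to\infty$, then $\Blind\le\Psi(g)+o(1)$.
\end{prop}
\begin{proof}
Lemmas \ref{lem:algebra} and \ref{lem:local} with $a=4$, together with \eqref{eq:weak}, give $\Psi(g)\le C$ and $\Delta(g)\le C/M$. In the first case $\Delta(g)<\delta$ for large $n$. Thus $\Psi(g^\delta)\le\Psi(g)$, and Proposition \ref{prop:finite} applies.

In the second case use the outcome-blind estimator $\bar\zeta$ built from $g$. Its variance is at most $\Psi(g)/n$. Its squared bias is $(\E\xi_A)^2\le\Delta(g)=o(1/n)$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $h_T,h_C\in H(M)$ be $\gamma$-polynomials. If $M\le n^{1-c}$ for a constant $c>0$, then $\Blind\ge\Lambda(h)-o(1)$. If $M/k\to0$, then $\Risk\ge\Lambda(h)-o(1)$.
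\end{prop}
\begin{proof}
By Assumption \ref{as:growth}, in both cases $M\le n^{1-c}$ for some $c>0$ and large $n$. Put
\[
u=(h_T,-h_C),\qquad b=\E h_T+\E h_C,\qquad I=\sum_z\E[p_zh_z^2].
\]
Then $\Lambda(h)=2b-I$, and $b$ and $I$ are bounded. For pairs of functions write $\langle f,f'\rangle=\sum_z\E[f_zf'_z]$ and $\|f\|^2=\langle f,f\rangle$. Fix $L>0$ and let $\tau=1/\log n$. All error terms below are uniform in $|t|\le L$ and $|A|\le k$.

\emph{Step 1: a prior on the model.} Let the random set $A$ contain each $j$ independently with probability $q_j$. The mean and variance of $|A|$ are at most $k/2$, so $\Prob(|A|\le k-R)\to1$ for every fixed $R$. Write $\E_A$ for expectation over $A$ conditional on $|A|\le k$.

Let $\mu_t^A$ be the pair $tu^{[A]}/\sqrt n$, with each coordinate clipped to $[-\tau,\tau]$. To a pair $\mu$ we associate the law under which $Y^T,Y^C\in\{-1,1\}$ are independent given $(X,D)$, with means $\mu_T(X),\mu_C(X)$. For $|A|\le k$, the law associated with $\mu_t^A$ belongs to $\mathcal P_k$.

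By Lemma \ref{lem:local}, for a sufficiently large fixed $a$,
\begin{equation}\label{eq:clip}
\E\big[(u_z^{[A]})^2\ind\{L|u_z^{[A]}|\ge\tau\sqrt n\}\big]
\le C_aM\Big(\frac{L^2M}{\tau^2n}\Big)^{(a-2)/2}=O(n^{-4}).
\end{equation}
Therefore $\|\mu_t^A-tu^{[A]}/\sqrt n\|=O(n^{-2})$, and the ATE under $\mu_t^A$ is $bt/\sqrt n+O(n^{-2})$.

\emph{Step 2: the average regression.} Let $\bar\mu_t=\E_A\mu_t^A$. Its ATE is also $bt/\sqrt n+O(n^{-2})$. We have
\[
\E_Au^{[A]}=\sum_Bu_B\,\frac{\Prob(|A\cup B|\le k)}{\Prob(|A|\le k)},
\]
and the ratios tend to $1$ uniformly over $|B|\le R$. Hence $\|\E_Au^{[A]}-u\|\to0$.

For each $x$, the map $t\mapsto\bar\mu_t(x)$ is continuous and piecewise linear. By \eqref{eq:clip},
\[
\|\sqrt n\,\bar\mu_t-tu\|\to0,\qquad \|\sqrt n\,\partial_t\bar\mu_t-u\|\to0 .
\]
The Fisher information about $t$ in $n$ observations from $\bar\mu_t$ is therefore
\[
n\sum_z\E\frac{p_z(\partial_t\bar\mu_{t,z})^2}{1-\bar\mu_{t,z}^2}=I+o(1).
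\]
The prior $\varpi(dt)=L^{-1}\cos^2(\pi t/2L)\,dt$ on $[-L,L]$ has Fisher information $\pi^2/L^2$. The van Trees inequality \cite{GillLevit} states that the Bayes risk for $bt$ is at least $b^2$ divided by the sum of the prior information and the average sample information. Thus every statistic $U$ satisfies
\begin{equation}\label{eq:vt}
\int\E_{\bar\mu_t}(U-bt)^2\,\varpi(dt)\ge\frac{b^2}{I+\pi^2/L^2+o(1)}\ge\Lambda(h)-\frac{\pi^2}{L^2}-o(1),
\end{equation}
where we used $b^2/x\ge2b-x$ for $x>0$.

\emph{Step 3: outcome-blind estimators.} Let $\mu^{(i)}$ be the conditional mean of $Y^{(i)}$ under $\mu$, and let $\beta_\mu$ be the ATE. The mean squared error of $\omega_0+\sum_i\omega_iY^{(i)}$ is
\[
\E\Big(\omega_0+\sum_{i=1}^n\omega_i\mu^{(i)}-\beta_\mu\Big)^2+\E\sum_{i=1}^n\omega_i^2\{1-(\mu^{(i)})^2\}.
\]
The first term is convex in $\mu$. For $|\mu|\le\tau$, the second lies between $1-\tau^2$ and $1$ times $\E\sum_{i\ge1}\omega_i^2$. So the average over $A$ of the error at $\mu_t^A$ is at least $1-\tau^2$ times the error at $\bar\mu_t$. Apply \eqref{eq:vt} and let $L\to\infty$ after $n\to\infty$. This proves the first claim.

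\emph{Step 4: an exponential moment.} From now on $M/k\to0$. Let $A,A'$ be independent unconditioned copies of the random set. Then $J=A\cap A'$ contains each $j$ independently with probability $q_j^2$. By orthogonality,
\[
\langle u^{[A]},u^{[A']}\rangle=Z(J):=\sum_{B\subset J}\frac{\|u_B\|^2}{(q^B)^2}.
\]
Here and below the sums run over sets with $q^B\ge1/M$ and $|B|\le R$. By \eqref{eq:lambda}, each summand is at most $CM\lambda^B$.

Almost surely, any $j\notin J$ has $q_j<1$ and hence $\lambda_j=2/k$. So if $|B|\le R$ and $|J\cup B|\le k$, then
\[
Z(J\cup B)-Z(J)\le CM\sum_{j\in B\setminus J}\lambda_j\prod_{l\in J\cup B}(1+\lambda_l)\le\frac{2e^5CRM}{k}=:\kappa,
\]
and $\kappa\to0$.

We now use the size-bias argument of Ghosh and Goldstein (2011) \cite{GG}, restricted to the event $|J|\le k$. For $s\ge0$ let $\varphi(s)=\E[e^{sZ(J)}\ind\{|J|\le k\}]$. The event $B\subset J$ has probability $(q^B)^2$, and conditionally on it $J$ has the law of $J\cup B$. Therefore
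\[
\varphi'(s)=\sum_B\|u_B\|^2\,\E\big[e^{sZ(J\cup B)}\ind\{|J\cup B|\le k\}\big]\le\|u\|^2e^{s\kappa}\varphi(s).
\]
Since $\varphi(0)\le1$, for bounded $s$ we get
\begin{equation}\label{eq:mgf}
\varphi(s)\le\exp(s\|u\|^2e^{s\kappa})=e^{s\|u\|^2}+o(1).
\end{equation}

\emph{Step 5: the mixture cannot be told from the average.} Consider first $3n$ observations from the design in which $D$ is a fair coin independent of $X$. Let $\ell(\mu)$ be their likelihood ratio with respect to $\mu=0$, and let $\E_0$ denote expectation at $\mu=0$. Then
\[
\E_0[\ell(\mu)\ell(\mu')]=\{1+\langle\mu,\mu'\rangle/2\}^{3n}.
\]
Put $\ell_1=\E_A\ell(\mu_t^A)$, $\ell_2=\ell(\bar\mu_t)$ and $s=3t^2/2$. Step 1 and Lemma \ref{lem:local} give $\langle\mu_t^A,\mu_t^{A'}\rangle=t^2Z(J)/n+O(n^{-2})$ when $|A|,|A'|\le k$. By \eqref{eq:mgf},
\[
\E_0\ell_1^2\le\frac{(1+o(1))\,\varphi(s)}{\Prob(|A|\le k)^2}\le e^{s\|u\|^2}+o(1).
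\]
Step 2 gives $\E_0\ell_2^2=e^{s\|u\|^2}+o(1)$. Jensen's inequality over $A$ gives $\E_0[\ell_1\ell_2]\ge\E_0\ell_2^2$. Hence
\[
\E_0(\ell_1-\ell_2)^2\le\E_0\ell_1^2-\E_0\ell_2^2\le o(1),
\]
and the two laws are at total variation distance $o(1)$.

Now retain each treated observation with probability $p(X)$ and each control with probability $1-p(X)$. The retained observations are independent draws from the actual design. Their number is binomial with parameters $3n$ and $1/2$, so it is at least $n$ with probability tending to $1$. This procedure does not depend on $\mu$ and cannot increase total variation. So for $n$ observations from the actual design, the mixture over $A$ of the laws $\mu_t^A$ is at distance $o(1)$ from the law $\bar\mu_t$.

\emph{Step 6: conclusion.} Given any $\hat\beta$, let $U$ be $\sqrt n\,\hat\beta$ clipped to $[-|b|L,|b|L]$. Under $\mu_t^A$ we have $|U-bt|\le\sqrt n|\hat\beta-\beta|+o(1)$. The loss $(U-bt)^2$ is bounded, so by Step 5 its expectations under the mixture and under $\bar\mu_t$ differ by $o(1)$, uniformly over estimators. Now \eqref{eq:vt} gives $\Risk\ge\Lambda(h)-\pi^2/L^2-o(1)$. Let $L\to\infty$.
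\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:blind}]
Assumption \ref{as:overlap} implies \eqref{eq:weak}. Apply Propositions \ref{prop:upper} and \ref{prop:lower} to the $\gamma$-polynomials of Lemma \ref{lem:approx}, and let $\epsilon\to0$. The estimator $\hat\beta_{sm}$ does not depend on $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Hats denote quantities computed from the empirical design, and $\hat g$ denotes the solution of the empirical balancing problem. Let $\Omega$ be the event that every cell frequency of $(X,D)$ is within $n^{-1/4}$ of its probability. Then $\Prob(\Omega^c)=o(1/n)$. Because of the clipping, it suffices to bound the unclipped error on $\Omega$. On $\Omega$, for large $n$, the function $g$ is feasible for the empirical problem, so $\hat\Psi(\hat g)\le\Psi(g)+o(1)$.

Condition on all covariates and treatments, and let $\theta^*=\hat\E[\hat g_T\beta_T(X)-\hat g_C\beta_C(X)]$. For $S=A\cup A'$, the statistic $\hat\theta_S$ has mean $\theta^*$. It is a linear combination of independent variables in $[-1,1]$ whose squared coefficients sum to at most $\delta/n$. Hoeffding's inequality, a union bound and \eqref{eq:minmax} give $n\E(\hat\theta-\theta^*)^2\le CK\delta$.

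The rest of the error is $\{\hat\E\beta(X)-\beta\}+e$, where $e=\bar\zeta-\theta^*-\hat\E\beta(X)$ has conditional mean zero. Since $\var(Y^z\mid X)\le1-\beta_z(X)^2$, the conditional variance of $\sqrt n\,e$ is at most
\begin{align*}
\hat\Psi(\hat g)-\sum_z\hat\E\frac{(1+\hat g_z)^2\beta_z(X)^2}{\hat p_z}
&\le\hat\Psi(\hat g)-\hat\E\{\beta(X)+\hat g_T\beta_T(X)-\hat g_C\beta_C(X)\}^2\\
&\le\hat\Psi(\hat g)-\hat\E\beta(X)^2+4\sqrt\delta .
\end{align*}
The first step uses $(x-y)^2\le x^2/\hat p+y^2/(1-\hat p)$. In the cross term of the second step we replaced $\hat g_z$ by $\hat\E[\hat g_z\mid X_A]$. We then used $|\beta(X)|\le2$ and the Cauchy--Schwarz bound $\sum_z\hat\E|\hat\E[\hat g_z\mid X_A]|\le\sqrt\delta$.

On $\Omega$ we have $\hat\E\beta(X)^2=\E\beta(X)^2+o(1)$ uniformly. Also $n\E\{\hat\E\beta(X)-\beta\}^2\le\E\beta(X)^2$. Adding the two variances proves the displayed bound. For the last statement, use the functions $g$ of Lemma \ref{lem:approx}, which satisfy $\Delta(g)\le C/M<\delta$, and let $\epsilon$ tend to zero slowly.
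\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stairs}]
Assumption \ref{as:growth} holds since $\nu>\alpha$. The index $W$ is uniformly sub-Gaussian, so all moments of $1/p_z$ are bounded and \eqref{eq:weak} holds.

(a) By symmetry, $\|p_B\|_2$ depends only on $|B|$. Among the sets of a given positive size, the fraction contained in $A$ is at most $k/m$. Hence $\var\,p(X_A)\le k/m\to0$. By Jensen's inequality, $1/p(X_A)$ and $1/\{1-p(X_A)\}$ are bounded in $L^2$. Finally $\bar p\to\E F(G)$, which gives (a).

(d) Completing the square gives
\[
v_\infty-v_r=\sum_z\min_{\deg f\le r}\E[F_z(G)\{f(G)-1/F_z(G)\}^2].
\]
This is positive because $1/F_z$ is not a polynomial. It tends to zero because polynomials are dense in $L^2$ of any measure with exponential moments. Since $F$ is strictly monotone, $\E[GF(G)]\ne0$. So a constant is not optimal among linear functions, and $v_1>v_0$.

(b) and (c). Take $\gamma_j=m^{-1/2}$, so that $q_j=m^{\alpha-1+o(1)}$. Let $H_r$ be the space of functions with no interactions of order above $r$. For a small fixed $\epsilon>0$ and large $m$, we have $H(k^{1\pm\epsilon})=H_r$ in (b). Likewise $H(n^{1\pm\epsilon})=H_r$ in the first part of (c).

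The function $U_l=l!\,m^{-l/2}\sum_{|B|=l}X^B$ is a $\gamma$-polynomial whose interactions all have order $l$. Put $S_i=m^{-i/2}\sum_jX_j^i$. As formal power series,
\[
\sum_l\frac{x^lU_l}{l!}=\prod_j\Big(1+\frac{xX_j}{\sqrt m}\Big)=\exp\Big(\sum_{i\ge1}\frac{(-1)^{i-1}x^iS_i}{i}\Big).
\]
Here $S_1=W$, while $S_2\to1$ and $S_i\to0$ for $i\ge3$ in every $L^a$. So $U_l-\mathrm{He}_l(W)\to0$ in every $L^a$, where $\mathrm{He}_l$ is the Hermite polynomial. By the central limit theorem and uniform integrability, $\Lambda$ and $\Psi$ at fixed linear combinations of the $U_l$ converge. Their limits are the values at the same combinations of the $\mathrm{He}_l(G)$, in the design with the single covariate $G$ and score $F(G)$.

Let $f_z$ be the maximizing polynomials in the definition of $v_r$. Replacing $\mathrm{He}_l$ by $U_l$ in $f_z$ gives $h_z\in H_r$ with $\Lambda(h)\to v_r$. Proposition \ref{prop:lower} then gives the lower bounds.

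For the upper bounds, $g_z^*=F_zf_z-1$ is orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_r$, and $\Psi(g^*)=v_r$ in the Gaussian design. Approximate $g_z^*$ by polynomials in the norm $\{\E[f(G)^2/F_z(G)]\}^{1/2}$. This norm dominates the Gaussian $L^2$ norm. So the first $r+1$ Hermite coefficients of the approximants tend to zero, and they can be deleted. Replacing $\mathrm{He}_l$ by $U_l$ gives $\gamma$-polynomials $g_z\perp H_r$ with $\lim\Psi(g)$ arbitrarily close to $v_r$. Proposition \ref{prop:upper} gives the upper bounds.

If $\nu=\infty$, then $H(n^{1/2})$ eventually contains each $H_r$, so $\liminf\Blind\ge\sup_rv_r=v_\infty$. Ordinary IPW gives $\Blind\le\Psi(0)\to v_\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACV} E. Arias-Castro and N. Verzelen. Community detection in dense random networks. \emph{Annals of Statistics}, 42:940--969, 2014.
\bibitem{AIW} S. Athey, G. W. Imbens and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society B}, 80:597--623, 2018.
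\bibitem{BCH} A. Belloni, V. Chernozhukov and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81:608--650, 2014.
\bibitem{Brookhart} M. A. Brookhart, S. Schneeweiss, K. J. Rothman, R. J. Glynn, J. Avorn and T. St\"urmer. Variable selection for propensity score models. \emph{American Journal of Epidemiology}, 163:1149--1156, 2006.
\bibitem{BI} C. Butucea and Yu. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19:2652--2688, 2013.
\bibitem{CaiLow} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics}, 32:552--576, 2004.
\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 45:923--958, 2017.
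\bibitem{DeLuna} X. de Luna, I. Waernbaum and T. S. Richardson. Covariate selection for the nonparametric estimation of an average treatment effect. \emph{Biometrika}, 98:861--875, 2011.
\bibitem{GG} S. Ghosh and L. Goldstein. Concentration of measures via size-biased couplings. \emph{Probability Theory and Related Fields}, 149:271--278, 2011.
\bibitem{GillLevit} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{Hahn1998} J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331, 1998.
\bibitem{Hahn2004} J. Hahn. Functional restriction and efficiency in causal inference. \emph{Review of Economics and Statistics}, 86:73--76, 2004.
\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Information and Inference}, 9:423--453, 2020.
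\bibitem{Kim} J. Kim, Y. D. Youn, S. Yoo, S. Cho and S. Lee. Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308, 2026.
\bibitem{KSS} F. Y. Kuo, C. Schwab and I. H. Sloan. Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. \emph{SIAM Journal on Numerical Analysis}, 50:3351--3374, 2012.
\bibitem{LP} H. Leeb and B. M. P\"otscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142:201--211, 2008.
\bibitem{LM} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Foundations of Computational Mathematics}, 19:1145--1190, 2019.
\bibitem{Moosavi} N. Moosavi, J. H\"aggstr\"om and X. de Luna. The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. \emph{Statistical Science}, 38:1--12, 2023.
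\bibitem{RS} A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21(188):1--86, 2020.
\bibitem{Shortreed} S. M. Shortreed and A. Ertefaie. Outcome-adaptive lasso: variable selection for causal inference. \emph{Biometrics}, 73:1111--1122, 2017.
\bibitem{vdG} S. van de Geer. On the asymptotic variance of the debiased Lasso. \emph{Electronic Journal of Statistics}, 13:2970--3008, 2019.
\bibitem{ZhouJia} K. Zhou and J. Jia. Variance reduction for causal inference. arXiv:2109.05150, 2021.
\bibitem{Zub} J. R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association}, 110:910--922, 2015.
\end{thebibliography}

\end{document}
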